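# A Short Duality Proof for Bicriteria Scheduling with Controllable Processing Times on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura, Shakhlevich, and Strusevich used submodular optimization to compute the trade-off between the makespan and a linear compression cost for $n$ preemptive jobs on $m$ parallel machines, $2\le m\le n$. We give a short proof of their three running time bounds in which the only imported theorem is linear programming duality. After the jobs have been sorted in $O(n\log n)$ time, the efficient frontier is found in $O(nm\log m)$ time for uniform machines with a common release date, and in $O(n^2m)$ time for uniform machines with arbitrary release dates. For identical machines with arbitrary release dates the proof gives $O(n^2+nm\log m)$, which sharpens their bound of $O(n^2\log m)$.

**Key words.** parallel machine scheduling, controllable processing times, bicriteria problems, linear programming duality

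**AMS subject classifications.** 90B35, 90C05, 90C27

## 1. Introduction

A set $N=\{1,\dots,n\}$ of jobs is to be scheduled on machines $M_1,\dots,M_m$, where $2\le m\le n$. The machines are *uniform*, with speeds $s_1\ge\dots\ge s_m>0$, and they are called *identical* if all speeds equal 1. Job $j$ must receive an amount of processing $p(j)$, its *processing time*, which we choose from a given interval $[l(j),u(j)]$ with $l(j)\ge0$. Its *compression* is $x(j)=u(j)-p(j)$. The total compression cost is $W=\sum_j w(j)x(j)$, where the unit costs $w(j)$ are nonnegative.

Preemption and migration are free. At any moment a job occupies at most one machine, and a machine holds at most one job. The jobs have release dates $0\le r(1)\le\dots\le r(n)$, and no job is processed or completed before its release date. In particular, the makespan $C_{\max}$ is at least $r(n)$.

The Pareto-optimal pairs $(C_{\max},W)$ form a polygonal line, the *efficient frontier*, and the task is to list its break points. The general problem is denoted by $Q|r(j),u(j)-x(j),pmtn|(C_{\max},W)$. We write $P$ in place of $Q$ for identical machines, and we omit $r(j)$ if the release dates coincide. Running times count arithmetic operations and comparisons.

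For identical machines and a common release date, Nowicki and Zdrzałka [6] solve the problem in $O(n^2)$ time, and Shakhlevich and Strusevich [9] in $O(n\log n)$ time. For uniform machines and a common release date, an $O(n\log n+nm^4)$ algorithm appears in [10]. Shioura, Shakhlevich, and Strusevich [11] obtain the three bounds in Table 1. The same authors treat the single criterion versions in [12] and survey the area in [13]. We know of no proof of these bounds by a route other than that of [11].

**Table 1.** *Running times, in addition to $O(n\log n)$ for sorting the jobs.*

| Machines | Release dates | Bound in [11] | This paper |
|---|---|---|---|
| Uniform | Common | $O(nm\log m)$ | $O(nm\log m)$, Theorem 2 |
| Uniform | Different | $O(n^2m)$ | $O(n^2m)$, Theorem 3 |
| Identical | Different | $O(n^2\log m)$ | $O(n^2+nm\log m)$, Theorem 4 |

The sorting term matters only in the first row. Theorem 3 of [11] is worded without it, but the algorithm of that paper also sorts the jobs, and Lemma 3 there counts this time. We show in section 3 that sorting cannot be avoided.

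The proof in [11] builds on several earlier results: a characterization of the feasible processing times [5, 10], the submodularity of a capacity function [10], a theorem on intersecting a submodular polyhedron with a box [8], and the greedy theorem for base polyhedra [3]. It also calls three algorithms for minimizing the makespan. The proof below needs none of these, and it differs in three places.

- The optimal cost for a given deadline follows from one application of linear programming duality to list schedules. The same argument yields the minimum makespan.
- The candidate break points have an explicit formula. The ordering needed to merge them quickly is read off from it, which replaces Lemmas 1 and 4 of [11].
- For identical machines, a formula in terms of sorted numbers replaces a separate heap procedure and gives the better bound.

Several ingredients are borrowed. The capacity function (1) goes back to Martel [5]. The cost formula (4) is equivalent to formula (19) of [11], so only its proof is new. From [11] we also take the plan of computing $n$ envelopes and merging their break points, the short list in section 3, and, in a condensed form, the recursion in section 4. The list schedules realize the greedy vertices of Edmonds [3]. Integration over level sets is the device behind the Lovász extension [4], and Bach [1, Proposition 8.5] applies it to duality gaps in a similar way. Formula (7) is the max–min formula of isotonic regression [2].

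Section 2 derives the frontier from a table of $O(nm)$ numbers. Sections 3 through 5 compute this table for the three problems, and section 6 concludes.

## 2. General principles

We write $a^+=\max\{a,0\}$, and $p(Y)=\sum_{j\in Y}p(j)$ for a vector $p$ and a set $Y\subseteq N$. Put $s_i=0$ for $i>m$, and let $S_v=s_1+\dots+s_v$, with $S_0=0$. Let $r_i(Y)$ be the $i$th smallest release date among the jobs of $Y$. The *capacity* of $Y$ for a deadline $d$ is

$$\varphi(Y,d)=\sum_{i=1}^{|Y|}s_i\,\bigl(d-r_i(Y)\bigr).\tag{1}$$

Fix $d\ge r(n)$. Every ordering $\pi$ of $N$ defines a *list schedule*: at each moment of $[0,d]$, machine $M_i$ processes the $i$th job in $\pi$ among those released so far, if there is one. Here the bounds $l$ and $u$ are ignored, and no job ever leaves the list. Let $q_\pi(j)$ be the amount of processing that job $j$ receives, and let $K$ be the convex hull of the vectors $q_\pi$.

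**Lemma 1.** *Let $d\ge r(n)$.*

(i) *If jobs with processing times $p$ can be completed by time $d$, then $p(Y)\le\varphi(Y,d)$ for all $Y\subseteq N$.*

(ii) *If $Y$ is an initial segment of $\pi$, then $q_\pi(Y)=\varphi(Y,d)$.*

(iii) *If $0\le p\le q$ for some $q\in K$, then jobs with processing times $p$ can be completed by time $d$.*

*Proof.* While exactly $k$ jobs of $Y$ have been released, the set $Y$ is processed at a total rate of at most $s_1+\dots+s_k$. Equality holds in a list schedule whose list begins with $Y$. The term $s_i$ is present from time $r_i(Y)$ onward, so integration over $[0,d]$ gives (i) and (ii).

For (iii), write $q$ as a convex combination $\sum_\pi\alpha_\pi q_\pi$. The release dates cut $[0,d]$ into intervals, and within each of them every list schedule keeps a fixed assignment of jobs to machines. Use the assignment of $\pi$ for a fraction $\alpha_\pi$ of each interval. This offers job $j$ the amount $q(j)$, and we stop the job once it has received $p(j)$. ∎

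Let $\sigma$ be an ordering of the jobs with $w(\sigma(1))\ge\dots\ge w(\sigma(n))$. Put $\delta_t=w(\sigma(t))-w(\sigma(t+1))$ for $1\le t<n$, and $\delta_n=w(\sigma(n))$. For $0\le t\le n$, let $N_t=\{\sigma(1),\dots,\sigma(t)\}$ and define

$$p_t(j)=\begin{cases}u(j)&\text{if }j\in N_t,\\ l(j)&\text{otherwise,}\end{cases}\qquad\quad e_t(d)=\max_{Y\subseteq N}\{p_t(Y)-\varphi(Y,d)\}.\tag{2}$$

Thus $e_t(d)$ is the largest overload of any set when the $t$ most expensive jobs are uncompressed and all others are fully compressed. The choice $Y=\emptyset$ shows that $e_t(d)\ge0$.

We use linear programming duality in its Lagrangian form (see, e.g., [7]). If $Z$ is a nonempty polytope and $g,h_1,\dots,h_n$ are affine functions, then

$$\min\{g(z)\mid z\in Z,\ h_j(z)\le0\text{ for all }j\}=\sup_{y\ge0}\ \min_{z\in Z}\Bigl\{g(z)+\sum_j y(j)h_j(z)\Bigr\},\tag{3}$$

where a minimum over the empty set is $+\infty$.

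Let $W(d)$ be the least cost of a schedule with $C_{\max}\le d$, and let $W(d)=+\infty$ if no such schedule exists.

**Theorem 1.** *A deadline $d\ge r(n)$ can be met if and only if $e_0(d)=0$. In that case*

$$W(d)=\sum_{t=1}^n\delta_t\,e_t(d).\tag{4}$$

*Proof.* For $\theta\ge0$, let $t(\theta)$ be the number of jobs with $w(j)>\theta$, so that these jobs form the set $N_{t(\theta)}$. Define

$$I=\int_0^\infty e_{t(\theta)}(d)\,\mathrm d\theta .$$

The function $t(\theta)$ takes each value $t\ge1$ on an interval of length $\delta_t$, and the value 0 on a half-line. Hence $I$ equals the right-hand side of (4) if $e_0(d)=0$, and $I=+\infty$ otherwise. It suffices to show that $W(d)=I$.

Consider a schedule that meets the deadline, with processing times $p=u-x$. The difference $p_t(j)-p(j)$ equals $x(j)\ge0$ for $j\in N_t$ and is nonpositive for all other jobs. By Lemma 1(i),

$$e_t(d)\le\max_{Y\subseteq N}\{p_t(Y)-p(Y)\}\le x(N_t).\tag{5}$$

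Therefore $I\le\int_0^\infty x(N_{t(\theta)})\,\mathrm d\theta=\sum_j w(j)x(j)$, which proves that $I\le W(d)$.

Conversely, Lemma 1(iii) shows that $W(d)$ is at most the minimum of $\sum_j w(j)(u(j)-p(j))$ subject to $l\le p\le u$, $q\in K$, and $p\le q$. Apply (3) to the constraints $p\le q$. It remains to find, for every $y\ge0$, vectors $p$ and $q$ with $l\le p\le u$ and $q\in K$ such that

$$L:=\sum_{j\in N}\Bigl[w(j)\bigl(u(j)-p(j)\bigr)+y(j)\bigl(p(j)-q(j)\bigr)\Bigr]\le I .$$

Take $p(j)=u(j)$ if $y(j)\le w(j)$, and $p(j)=l(j)$ otherwise. Since $p_{t(\theta)}(j)$ equals $u(j)$ for $\theta<w(j)$ and $l(j)$ for $\theta\ge w(j)$, in both cases

$$w(j)\bigl(u(j)-p(j)\bigr)+y(j)p(j)=\int_0^{y(j)}p_{t(\theta)}(j)\,\mathrm d\theta .$$

Take $q=q_\pi$, where $\pi$ lists the jobs in nonincreasing order of $y(j)$. Each set $Y_\theta=\{j\mid y(j)>\theta\}$ is an initial segment of $\pi$, so Lemma 1(ii) and (2) give

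$$L=\sum_{j\in N}\int_0^{y(j)}\bigl(p_{t(\theta)}(j)-q(j)\bigr)\,\mathrm d\theta=\int_0^\infty\bigl(p_{t(\theta)}(Y_\theta)-\varphi(Y_\theta,d)\bigr)\,\mathrm d\theta\le I.\qquad∎$$

The theorem also identifies optimal compressions for every deadline that can be met. Apply it with the auxiliary unit costs $n,n-1,\dots,1$, assigned in the order $\sigma$. An optimal $x$ for these costs satisfies $\sum_t x(N_t)=\sum_t e_t(d)$, so (5) forces $x(N_t)=e_t(d)$ for all $t$. Its true cost is then $\sum_t\delta_t\,x(N_t)=W(d)$. Thus the compressions $x(\sigma(t))=e_t(d)-e_{t-1}(d)$ are optimal.

We now let $d$ vary. For $0\le t\le n$ and $0\le v\le m$, define

$$f_t(Y)=p_t(Y)+\sum_{i=1}^{|Y|}s_i\,r_i(Y),\qquad F_t^v=\max\bigl\{f_t(Y)\bigm| Y\subseteq N,\ \min\{|Y|,m\}=v\bigr\}.$$

Then $F_t^0=0$, and by (1) and (2) the function $e_t$ is the upper envelope of $m+1$ lines:

$$e_t(d)=\max_{0\le v\le m}\{F_t^v-dS_v\}.\tag{6}$$

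**Lemma 2.** *For all real $d$ we have $e_t(d)=\sum_{i=1}^m s_i\,(d_t^i-d)^+$, where*

$$d_t^i=\max_{i\le v\le m}\ \min_{0\le k<i}\ \frac{F_t^v-F_t^k}{S_v-S_k}.\tag{7}$$

*Given $F_t^0,\dots,F_t^m$, the numbers $d_t^1,\dots,d_t^m$ can be found in $O(m)$ time.*

*Proof.* Let $v(d)$ be the smallest index that attains the maximum in (6). We have $v(d)\ge i$ exactly when some line $v\ge i$ lies strictly above all lines $k<i$ at the point $d$, that is, exactly when $d<d_t^i$. The right derivative of $e_t$ at $d$ is therefore

$$-S_{v(d)}=-\sum_{i:\ d<d_t^i}s_i .$$

The two sides of the claimed identity are thus continuous piecewise-linear functions with the same right derivative. Both vanish for large $d$, so they coincide.

To find the envelope we use the standard stack method (cf. [14]). Add the lines in the order $v=0,\dots,m$, and keep the pieces of the current envelope on a stack with the leftmost piece on top. Each new line is the steepest so far, so it exceeds the envelope precisely on a half-line that extends to $-\infty$. Pop the pieces that it covers, shorten the next piece, and push the new one. Every line is pushed once and popped at most once, so the total time is $O(m)$. Finally, if the envelope passes from line $v$ to line $k<v$ at a point $\tau$, then $d_t^{k+1}=\dots=d_t^v=\tau$. ∎

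By this proof, $e_0(d)=0$ holds exactly when $d\ge d_0^1$. Moreover, $e_0(d)=0$ implies $d\ge r(n)$, as the choice $Y=\{n\}$ in (2) shows. By Theorem 1, the minimum makespan is therefore $\underline d=d_0^1$, and

$$W(d)=\sum_{t=1}^n\sum_{i=1}^m\delta_t\,s_i\,(d_t^i-d)^+\qquad\text{for all }d\ge\underline d.\tag{8}$$

This function decreases strictly until it reaches zero. The efficient frontier is its graph from $\underline d$ to its first zero, which leads to the following algorithm.

**Algorithm Frontier.**

INPUT: An instance of the problem, with the ordering $\sigma$

OUTPUT: The break points of the efficient frontier

**Step 1.** Compute the table of values $F_t^v$, $0\le t\le n$, $0\le v\le m$.

**Step 2.** Compute all numbers $d_t^i$ by Lemma 2, and set $\underline d=d_0^1$.

**Step 3.** Sort the $nm$ numbers $d_t^i$ with $t\ge1$. Discard those with $\delta_t=0$ or $d_t^i\le\underline d$.

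**Step 4.** Sweep the remaining numbers from right to left, ending at $\underline d$. Start with value and slope zero, and subtract $\delta_ts_i$ from the slope on passing $d_t^i$. Output $(d,W(d))$ at each distinct point visited, including $\underline d$.

**Lemma 3.** *Steps 2–4 take $O(nm\log n)$ time. They take $O(nm\log m)$ time if*

$$F_t^v-F_t^{v-1}\ \text{ is nondecreasing in } t \text{ for each } v=1,\dots,m.\tag{9}$$

*Proof.* Steps 2 and 4 take $O(nm)$ time, and Step 3 takes $O(nm\log n)$ time because $m\le n$. Each numerator in (7) is a sum of the differences in (9). Hence (9) implies $d_1^i\le\dots\le d_n^i$ for every $i$. Step 3 then only has to merge $m$ sorted lists, which takes $\lceil\log_2m\rceil$ rounds of pairwise merging at $O(nm)$ time per round. ∎

It remains to implement Step 1.

## 3. Uniform machines, common release date: Computing the table

By a shift of time, assume that all release dates are zero, so that $f_t(Y)=p_t(Y)$. Let $c_t^1\ge\dots\ge c_t^n$ be the components of $p_t$ in sorted order. Then

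$$F_t^v=c_t^1+\dots+c_t^v\quad(v<m),\qquad F_t^m=p_t(N).$$

The differences in (9) are $c_t^1,\dots,c_t^{m-1}$ and $c_t^m+\dots+c_t^n$. Since $p_{t-1}\le p_t$, every $c_t^k$ is nondecreasing in $t$, and (9) holds.

To fill in the table, maintain the total $p_t(N)$ and a sorted list of the $m-1$ longest jobs. From $t-1$ to $t$ only job $\sigma(t)$ changes, and it does not become shorter. Remove it from the list if it is there, insert it with its new length, and drop the last entry if the list now holds $m$ jobs. This update and the partial sums take $O(m)$ time. The list for $t=0$ is built by $n$ such insertions. Step 1 therefore takes $O(nm)$ time, and Lemma 3 gives the first bound.

**Theorem 2.** *Once the jobs are sorted by unit cost, problem $Q|u(j)-x(j),pmtn|(C_{\max},W)$ can be solved in $O(nm\log m)$ time. Including the sorting, the time is $O(n\log n+nm\log m)$.*

To see that sorting is inherent in the problem, take two identical machines, $l\equiv0$, $u\equiv1$, and distinct positive unit costs. For $d\ge1$, formulas (4) and (6) give $W(d)=\sum_t\delta_t(t-2d)^+$. For $3\le t\le n$, the slope on the interval $[(t-1)/2,\,t/2]$ is thus $-2w(\sigma(t))$. The frontier therefore displays all but two of the unit costs in sorted order.

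## 4. Uniform machines, different release dates: Computing the table

Fix $t$. Since the jobs are numbered by release date, adding job $j$ to a set $Y\subseteq\{1,\dots,j-1\}$ increases $f_t(Y)$ by $p_t(j)+s_{|Y|+1}\,r(j)$. The second term vanishes if $|Y|\ge m$.

Let $z_j^v$ be the maximum of $f_t(Y)$ over the sets $Y\subseteq\{1,\dots,j\}$ with $\min\{|Y|,m\}=v$. Thus $z_j^0=0$, and $z_0^v=-\infty$ for $v\ge1$. Distinguishing whether $j$ belongs to $Y$, we obtain

$$\begin{aligned}
z_j^v&=\max\{z_{j-1}^v,\ \ z_{j-1}^{v-1}+p_t(j)+s_v\,r(j)\}\qquad(1\le v<m),\\
z_j^m&=\max\{z_{j-1}^m+p_t(j),\ \ z_{j-1}^{m-1}+p_t(j)+s_m\,r(j)\}.
\end{aligned}$$

In the second line the option of leaving out job $j$ is not needed, because $p_t(j)\ge0$.

The recursion delivers $F_t^v=z_n^v$ for all $v$ in $O(nm)$ time. Running it for $t=0,\dots,n$ takes $O(n^2m)$ time, which dominates both the initial sorting and the $O(nm\log n)$ term of Lemma 3.

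**Theorem 3.** *Problem $Q|r(j),u(j)-x(j),pmtn|(C_{\max},W)$ can be solved in $O(n^2m)$ time.*

## 5. Identical machines, different release dates: Computing the table

Now let $s_1=\dots=s_m=1$. Extending the notation of section 3, put $c_t(j)=r(j)+p_t(j)$, and let $c_t^1\ge\dots\ge c_t^n$ be these numbers in sorted order. Let $R_k$ be the sum of the $k$ largest release dates, with $R_0=0$.

**Lemma 4.** *For identical machines,*

$$F_t^v=c_t^1+\dots+c_t^v\quad(v<m),\qquad F_t^m=\max_{m\le k\le n}\{c_t^1+\dots+c_t^k-R_{k-m}\}.$$

*Proof.* If $|Y|<m$, then $f_t(Y)=c_t(Y)$, which gives the first formula. If $|Y|=k\ge m$, then

$$f_t(Y)=c_t(Y)-\sum_{i=m+1}^k r_i(Y)\ \ge\ c_t(Y)-R_{k-m}.\tag{10}$$

Taking for $Y$ the $k$ jobs with the largest values $c_t(j)$ shows that $F_t^m$ is at least the stated maximum.

Conversely, let $Y$ attain $F_t^m$. Adding to $Y$ all jobs numbered after its $m$th job does not decrease $f_t(Y)$, so we may assume that $Y$ contains them. With $k=|Y|$, the last $k-m$ jobs of $Y$ are then the last $k-m$ jobs of $N$. Hence (10) holds with equality, and $F_t^m\le c_t^1+\dots+c_t^k-R_{k-m}$. ∎

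The differences in (9) are now $c_t^1,\dots,c_t^{m-1}$ and $\max_{m\le k\le n}\{c_t^m+\dots+c_t^k-R_{k-m}\}$. As before, every $c_t^k$ is nondecreasing in $t$, so (9) holds.

Sort the numbers $c_0(j)$ once. From $t-1$ to $t$ a single entry of the sorted list changes. Moving it to its new place and evaluating the formulas of Lemma 4 by partial sums takes $O(n)$ time. Step 1 therefore takes $O(n^2)$ time, and Lemma 3 gives the last bound.

**Theorem 4.** *Problem $P|r(j),u(j)-x(j),pmtn|(C_{\max},W)$ can be solved in $O(n^2+nm\log m)$ time, and hence in $O(n^2\log m)$ time.*

## 6. Conclusion

All three bounds of [11] follow from formula (8). The lower bound on the cost comes from the fact that any overload must be removed by compression. The matching upper bound comes from testing each vector of Lagrange multipliers against one list schedule. Neither argument uses submodularity or a prior description of the feasible processing times.

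The machine environment affects the running time only through the table $F_t^v$. This table is obtained from a sorted list when the release dates are equal or the machines are identical, and from a two-line recursion in general.
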